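# Exploring with Weight Decay and a Target Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regularization (weight decay) and target networks are added to temporal difference (TD) algorithms to keep them stable. We ask what the ridge term does to the policy when the agent collects its own data, and we show that it explores. With nonpositive rewards and one-hot features, every regularized TD fixed point of $Q$-learning with a target network has a near-optimal softmax policy, with no coverage assumption. The target network can, however, cycle forever at a constant loss. This failure disappears when the target network supplies the policy but not the bootstrap value. The resulting algorithm is tabular Expected SARSA with weight decay and constant learning rates. It uses no bonuses, counts, importance weights or model. Its regret is $\tilde O(H^{7/4}\sqrt{KT})$ over $T$ episodes of length $H$ with $K$ state-action pairs, even when rewards are chosen by an adaptive adversary. The dependence on $K$ and $T$ is optimal up to logarithms.

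## 1. Introduction

A reinforcement learning agent explores efficiently if it finds a good policy after polynomially many trials, without being handed data that already cover the environment. Algorithms with this guarantee normally contain machinery built for the purpose, such as counts, bonuses, confidence sets or importance weights. Softmax action selection is much simpler. But it can need exponentially many episodes (Osband et al., 2019), and it is unreliable even in bandits (Cesa-Bianchi et al., 2017).

Zhang, Yao and Whiteson (2021), henceforth ZYW, study a different problem, the divergence of TD methods. They restore convergence by combining a slow target network with a ridge term. In their control algorithms the behavior policy depends on the target network, so the ridge term affects which data are collected. They bound the bias of the ridge term for policy evaluation, by a quantity that blows up as coverage deteriorates. They give no bound on the quality of the policy learned in control.

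In this paper we ask: *what does the ridge term do to that policy?* Weight decay moves the estimate of a neglected state-action pair toward zero. If rewards are nonpositive, zero is the best possible value, so the agent is drawn back to that pair. Bootstrapping passes this incentive to earlier states. Poor coverage therefore corrects itself.

We make three contributions. First, we bound the suboptimality of ZYW's regularized TD fixed point for control, with no coverage term. Second, we show that the limiting dynamics of their $Q$-learning algorithm need not reach that point, and can lose a constant per episode forever. Third, as our main result, we show that their two stabilizers yield $\sqrt{KT}$ regret once the target network is used only in the policy. To our knowledge, this is the first $\sqrt T$ regret bound for a softmax TD method with no bonuses, counts, importance weights or coverage assumption.

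## 2. Background

We consider a finite Markov decision process (MDP) with transition kernel $p$, initial distribution $p_0$, and at most $|\mathcal A|\ge2$ actions per state. We write $(Pv)(s,a)\doteq\sum_{s'}p(s'|s,a)v(s')$.

Rewards lie in $[-1,0]$, which can be arranged by shifting and scaling. We work with the **costs** $c\doteq-r\in[0,1]$ and negate all value estimates accordingly. We write $J(\pi)$ for the expected discounted total cost of a policy $\pi$. The optimal value functions are $q_*$ and $v_*$, and $J_*\doteq p_0^\top v_*$.

Each episode produces a *batch* of $m$ transitions, in one of two settings.

- In the **finite-horizon** setting, the states form $H$ layers that are visited in order. Here $\gamma=1$, and all value functions vanish after layer $H$. The batch is the whole episode, so $m=H$.
- In the **discounted** setting, $\gamma<1$ and $H\doteq1/(1-\gamma)$. The episode has an independent geometric length with mean $H$. The batch is its last transition, so $m=1$.

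In both settings a pair $(s,a)$ occurs at most once in a batch. Let $d_\pi(s,a)$ be the probability that it occurs, and let $d_\pi(s)\doteq\sum_ad_\pi(s,a)$. The entries of $d_\pi$ sum to $m$. For every function $v$ on states, telescoping gives

$$\frac mH\big(J(\pi)-p_0^\top v\big)=\sum_{s,a}d_\pi(s,a)\big(c(s,a)+\gamma(Pv)(s,a)-v(s)\big).\tag{1}$$

If $p_0$ is stationary for $\pi$, then the discounted $d_\pi$ is the stationary distribution used by ZYW.

**Control.** Let $x(s,a)\in\mathbb R^K$ be features, forming the rows of a matrix $X$. The tabular case is $X=I$. The softmax policy with temperature $\tau$ is $\mu_\theta(a|s)\propto\exp(-x(s,a)^\top\theta/\tau)$. With $u_\theta(s)\doteq\min_ax(s,a)^\top\theta$, it satisfies the standard bound

$$\sum_a\mu_\theta(a|s)\,x(s,a)^\top\theta\le u_\theta(s)+\tau\log|\mathcal A|.\tag{2}$$

*$Q$-learning with a Target Network* (ZYW, Algorithm 3) keeps a main network $w$ and a target network $\theta$, and acts with $\mu_\theta$. On a transition $(S,A,C,S')$ with $x=x(S,A)$, it updates

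$$w\gets w+\alpha\big(C+\gamma u_\theta(S')-x^\top w\big)x-\alpha\eta w,\qquad\theta\gets\theta+\beta(w-\theta).$$

Here $\eta>0$ is the ridge weight. ZYW also apply two projections, which are inactive in our results when their radii exceed $H\sqrt K$. In their two-timescale analysis, the target network follows the ODE

$$\dot\theta=w^*(\theta)-\theta,\qquad w^*(\theta)\doteq(X^\top D_\theta X+\eta I)^{-1}X^\top D_\theta(c+\gamma Pu_\theta),\tag{3}$$

where $D_\theta\doteq\operatorname{diag}(d_{\mu_\theta})$. The equilibria of (3) are the *regularized TD fixed points*.

## 3. Analysis of the Ridge Term

When $X=I$, the map $w^*$ multiplies the Bellman target of each pair by $d/(d+\eta)$, where $d$ is the pair's visitation probability. It therefore underestimates costs. In this section we show that the noisy iterates also underestimate costs on average, even if they never come close to $w^*$.

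Consider one coordinate of a main network:

$$z_1=0,\qquad z_{k+1}=z_k+\alpha I_k(Y_k-z_k)-\alpha\eta z_k.\tag{4}$$

Here $I_k\in\{0,1\}$ indicates a visit and $Y_k\in[0,H]$ is the regression target. Both are $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$. Let $d_k\doteq\mathbb E[I_k|\mathcal F_k]$. Let $y_k\ge0$ be $\mathcal F_k$-measurable with $\mathbb E[I_kY_k|\mathcal F_k]=d_ky_k$.

**Assumption 3.1.** $0<\alpha\le1/2$ and $0<\eta\le1$.

**Assumption 3.2.** $d_{k+1}+\eta/3\ge(1-\alpha\eta/3)(d_k+\eta/3)$ for all $k$.

**Theorem 1** (Optimism of the ridge term). *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, for all $T$,*

$$\sum_{k=1}^T(z_k-y_k)\le\frac{3H}\eta\log\frac1\delta.$$

The proof is in Section A.1. The theorem needs no lower bound on $d_k$, and $y_k$ may change arbitrarily.

The idea is that a sample enters $z$ with weight $\alpha$ and survives for about $1/(\alpha(d_k+\eta))$ steps. Its total contribution to $\sum_kz_k$ is thus about $Y_k/(d_k+\eta)$. This is the implicit exploration estimator of Kocák et al. (2014) and Neu (2015), obtained without knowing $d_k$. The argument requires that $d_k$ not fall much during the life of a sample, which is Assumption 3.2. A slow target network provides this in every MDP.

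**Lemma 1.** *Let $X=I$ and $\lambda\in(0,1]$. For all $\theta,\theta'$ and $(s,a)$,*

$$\left|\log\frac{d_{\mu_{\theta'}}(s,a)+\lambda}{d_{\mu_\theta}(s,a)+\lambda}\right|\le\frac{\sqrt H\,\|\theta'-\theta\|_\infty}{\tau}\log\frac2\lambda.$$

The proof is in Section A.2.

## 4. Application to $Q$-learning with a Target Network

We begin with the equilibria of (3).

**Assumption 4.1.** Every $x(s,a)$ is a standard basis vector, every basis vector occurs, and $q_*$ lies in the column space of $X$.

This covers the tabular case, and any state-action aggregation that represents $q_*$.

**Theorem 2.** *Under Assumption 4.1, for all $\eta,\tau>0$, every regularized TD fixed point $w$ satisfies $\mathbf 0\le Xw\le q_*$ and*

$$J(\mu_w)-J_*\le\frac{\eta KH^2}m+H\tau\log|\mathcal A|.$$

The proof is in Section A.3. It allows $p_0$ to depend on $w$, so it covers ZYW's continuing setting, with $p_0$ the stationary distribution of $\mu_w$. The estimate $Xw$ may be far from $q_*$ at many pairs. The policy is nevertheless near-optimal, and the bound improves as the policy becomes greedy.

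ZYW prove convergence to the fixed point when $\eta$ is large relative to the features, whereas Theorem 2 is useful for small $\eta$. In the tabular case with $\eta=0$, (3) is continuous-time value iteration, which converges. One might therefore expect small $\eta$ to be harmless. It is not.

**Theorem 3.** *There are absolute constants $K_0$ and $\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $0<\tau\le1/(960\log(1/\eta))$, there is a tabular finite-horizon MDP with $K\le K_0$ in which the solution of (3) with $\theta(0)=\mathbf 0$ satisfies*

$$\liminf_{t\to\infty}\frac1t\int_0^t\big(J(\mu_{\theta(s)})-J_*\big)\,ds\ge\frac19.$$

The proof is in Section A.4. By Theorem 2, every equilibrium in these MDPs is $O(\eta+\tau)$-optimal. The trouble is that bootstrapping from $\theta$ adds one lag per layer. News of a costly region arrives late, and so does news that its estimate has decayed. The agent keeps entering and leaving the region.

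## 5. Application to On-Policy Control

Theorem 3 suggests taking the target network out of the bootstrap value. Lemma 1 suggests keeping it in the policy. ZYW's Gradient $Q$-learning (their Algorithm 4) has a TD error of exactly this form. Using that TD error in the ordinary semi-gradient update gives Algorithm 1.

> **Algorithm 1: Expected SARSA with Weight Decay and a Target Network**
>
> **Input:** $\alpha,\beta,\eta,\tau>0$. Set $w_1=\theta_1=\mathbf 0$.
>
> **For** $k=1,2,\dots$
> 1. Run one episode with $\pi_k\doteq\mu_{\theta_k}$ and obtain a batch $\mathcal B_k$.
> 2. $v_k(s)\doteq\sum_a\pi_k(a|s)\,w_k(s,a)$
> 3. $w_{k+1}\doteq w_k+\alpha\sum_{(S,A,C,S')\in\mathcal B_k}\big(C+\gamma v_k(S')-w_k(S,A)\big)\,x(S,A)-\alpha\eta w_k$
> 4. $\theta_{k+1}\doteq\theta_k+\beta(w_k-\theta_k)$

We take $X=I$ and allow the costs to change. Before episode $k$, an adversary who has seen all earlier episodes chooses a cost function $c_k$. The cost observed at $(s,a)$ lies in $[0,1]$ and has conditional mean $c_k(s,a)$. The transition kernel is fixed and unknown. With $J_k$ denoting $J$ under $c_k$, define

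$$\mathrm{Reg}_T\doteq\max_\pi\sum_{k=1}^T\big(J_k(\pi_k)-J_k(\pi)\big).$$

**Assumption 5.1.** $\beta\le1$ and $\displaystyle\frac\beta\alpha\le\frac{\eta\tau}{3H^{3/2}\log(6/\eta)}$.

This is a quantitative two-timescale condition. It depends on the MDP only through $H$.

**Theorem 4.** *Let $X=I$ and $\iota\doteq\log((K+1)/\delta)$. Under Assumptions 3.1 and 5.1, for each $T$, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le\frac{KH^2}m\Big(2\eta T+\frac1\alpha\Big)+H\tau\Big(T+\frac1\beta\Big)\log|\mathcal A|+\frac{3H^2\iota}\eta+H^2\sqrt{2T\iota}.$$

*In particular, choose*

$$\alpha=\frac12,\qquad\beta=\frac1T,\qquad\eta=\min\Big\{1,\;H^{1/4}\sqrt{\frac m{KT}}\Big\},\qquad\tau=\frac{6H^{3/2}\log(6/\eta)}{\eta T}.\tag{5}$$

*Then $\mathrm{Reg}_T=\tilde O(H^{7/4}\sqrt{KT})$ in the finite-horizon setting, and $\mathrm{Reg}_T=\tilde O(H^{9/4}\sqrt{KT})$ in the discounted setting.*

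The proof is in Section A.5. The notation $\tilde O$ hides logarithmic factors.

For fixed parameters and large $T$, the regret per episode is at most about twice the bound of Theorem 2, however slow the target network is. Algorithm 1 thus delivers the performance guaranteed at the fixed point, which the dynamics in Theorem 3 miss. It does so without any convergence guarantee. Indeed, with $\alpha=1/2$, each entry of the main network is essentially an average of its last few samples.

The finite-horizon minimax regret is $\Omega(H\sqrt{KT})$, already for fixed costs (Domingues et al., 2021). The dependence on $K$ and $T$ is therefore optimal up to logarithms.

## 6. Counterexamples

We now remove the ingredients one at a time.

**Proposition 1.**

*(a) **No ridge term.** With the parameters (5) but the term $-\alpha\eta w_k$ deleted, Algorithm 1 has expected regret at least $(1/4-o(1))T$ on a two-armed bandit whose costs change once.*

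*(b) **No target network.** With the parameters (5) but $\theta_k=w_k$, it has expected regret at least $(1/8-o(1))T$ on a fixed two-armed bandit.*

*(c) **Nonnegative rewards.** If costs lie in $[-1,0]$ instead, there is a finite-horizon MDP with $K=O(H)$ on which Algorithm 1 has expected regret at least $T/4$, for all parameters and all $T\le2^{H-1}$.*

*(d) **General features.** There is a two-armed bandit with an invertible $X$ that has a regularized TD fixed point with $J(\mu_w)-J_*\ge0.48$, whenever $\eta\le1$ and $e^{-1/(8\tau)}\le\eta/30$.*

The proofs are in Appendix B. By (a), Theorem 4 is not a consequence of the optimistic initialization $w_1=\mathbf 0$. By (d), Theorem 2 does not extend to arbitrary features, even when they represent every function.

## 7. Discussion and Related Work

Earlier analyses treat the ridge term as a stabilizer that introduces bias (ZYW; Manek and Kolter, 2022; Lim and Lee, 2024; Yang et al., 2026). In Theorems 2 and 4, that bias is what provides coverage.

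The closest work on softmax TD learning without bonuses is Singh et al. (2026). They obtain regret of nearly $N^{9/10}$ over $N$ steps for $Q$-learning with a mixture of softmax and uniform exploration, assuming irreducible chains. Theorem 4 has the optimal exponent and needs no such assumption. It does use episodes, whereas they use a single trajectory.

For adversarial MDPs with unknown transitions and bandit feedback, the bounds of Jin et al. (2020) and Luo et al. (2021) are linear in the number of states. The $\sqrt{KT}$ dependence was reached only recently, by algorithms designed for it.

| Work | Finite-horizon regret, up to logarithms | Method |
|---|---|---|
| Kulkarni et al. (2026) | $H^{5/2}\sqrt{KT}$ | deliberately delayed feedback |
| Levy et al. (2026) | $H^{3/2}\sqrt{KT}$ | model-free self-normalized policy optimization |
| Li and Tsuchiya (2026); M. Zhang (2026) | $H\sqrt{KT}$ | model-based, over occupancy measures |
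| Theorem 4 | $H^{7/4}\sqrt{KT}$ | Expected SARSA with two stabilizers |

We do not improve the best dependence on $H$. What is new is that an ordinary TD update attains the optimal dependence on $K$ and $T$ with nothing added for exploration. The method of Kulkarni et al. is related in spirit, since our main network also spreads each observation over later episodes.

Several ideas in our proofs are borrowed. The supermartingale in Theorem 1 follows Neu (2015), and waiting times serve as importance weights in Neu and Bartók (2013). Acting by a softmax of averaged action values goes back to Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019). The regret decomposition is that of Cai et al. (2020) and Shani et al. (2020). The example in Theorem 3 is a delayed negative feedback loop in the manner of Goodwin (1965).

Optimism through initialization or reward shifts is also well known (Even-Dar and Mansour, 2001; Sun et al., 2022). So are incentives that grow with the time since the last visit (Sutton, 1990), or that scale inversely with a visit count (Szita and Lőrincz, 2008; Lee and Oh, 2025). Weight decay has a similar effect with no such bookkeeping.

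## 8. Conclusion

With nonpositive rewards, the ridge term is an exploration mechanism, and a slow target network in the policy turns it into a no-regret one. Bootstrapping from the same target network can undo this. Our regret bound is tabular and uses episodes, and Theorem 3 concerns the limiting ODE. It remains open whether the same rate holds on a single trajectory, and which features beyond one-hot ones allow it.

## A. Proofs of the Main Results

### A.1. Proof of Theorem 1

By Assumption 3.1 and induction, $z_k\in[0,H]$. Define

$$\lambda\doteq\eta/3,\qquad g_k\doteq\frac1{d_k+\lambda},\qquad Z_k\doteq g_kI_k(Y_k-z_k).$$

We bound $\sum_kZ_k$ from both sides.

**Lower bound.** Assumption 3.2 says that $g_{k-1}\ge(1-\alpha\lambda)g_k$. Summing by parts and using $z_1=0$ gives

$$\sum_{k=1}^Tg_k(z_{k+1}-z_k)=g_Tz_{T+1}+\sum_{k=2}^T(g_{k-1}-g_k)z_k\ge-\alpha\lambda\sum_{k=1}^Tg_kz_k.$$

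By (4), the left side equals $\alpha\sum_kZ_k-3\alpha\lambda\sum_kg_kz_k$. Hence

$$\sum_{k=1}^TZ_k\ge2\lambda\sum_{k=1}^Tg_kz_k.\tag{6}$$

**Upper bound.** We have $\mathbb E[Z_k|\mathcal F_k]=g_kd_k(y_k-z_k)$. Since $(Y_k-z_k)^2\le H(Y_k+z_k)$ and $g_kd_k\le1$, we also have

$$\mathbb E[Z_k^2|\mathcal F_k]\le Hg_k(y_k+z_k).$$

Moreover $|\lambda Z_k/H|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore

$$\mathbb E\big[e^{\lambda Z_k/H}\,\big|\,\mathcal F_k\big]\le e^{\lambda U_k/H},\qquad U_k\doteq g_k\big(d_k(y_k-z_k)+\lambda(y_k+z_k)\big).$$

So $\exp\big(\frac\lambda H\sum_{k\le T}(Z_k-U_k)\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta$, for all $T$,

$$\sum_{k=1}^TZ_k\le\sum_{k=1}^TU_k+\frac H\lambda\log\frac1\delta.\tag{7}$$

Finally, $2\lambda g_kz_k-U_k=g_k(d_k+\lambda)(z_k-y_k)=z_k-y_k$. Combining (6) and (7) proves the claim. ∎

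### A.2. Proof of Lemma 1

Let $f\doteq(\theta-\theta')/\tau$ and $b\doteq\|f\|_\infty$. We may assume $b>0$. For $t\in[0,1]$, let $\pi^t\doteq\mu_{\theta+t(\theta'-\theta)}$ and $d(t)\doteq d_{\pi^t}(s,a)$.

For an episode of length $N$, the derivative in $t$ of its log-probability is

$$M\doteq\sum_{h=1}^N\Big(f(S_h,A_h)-\sum_{a'}\pi^t(a'|S_h)f(S_h,a')\Big).$$

Let $E$ be the event that the batch contains $(s,a)$. Then $d'(t)=\mathbb E[\mathbb I_EM]$. Differentiating termwise is valid because $|M|\le2bN$, and the law of $N$ has finite mean and does not depend on $t$.

Given $N$, the summands of $M$ are martingale differences, each confined to an interval of length $2b$. For $\zeta=\pm1/(b\sqrt H)$, Hoeffding's lemma gives $\mathbb Ee^{\zeta M}\le\mathbb Ee^{N/(2H)}$. In the finite-horizon setting this equals $\sqrt e\le2$. In the discounted setting it equals

$$\frac{1-\gamma}{e^{-1/(2H)}-\gamma}\le\frac{1/H}{1/H-1/(2H)}=2.$$

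If $d(t)>0$, Jensen's inequality gives $\zeta\,\mathbb E[M|E]\le\log\mathbb E[e^{\zeta M}|E]\le\log(2/d(t))$. Thus

$$|d'(t)|\le b\sqrt H\,d(t)\log\frac2{d(t)}\le b\sqrt H\,\big(d(t)+\lambda\big)\log\frac2\lambda.$$

The last step uses $d\log(\lambda/d)\le\lambda/e\le\lambda\log(2/\lambda)$. If $d(t)=0$, then $d'(t)=0$. Dividing by $d(t)+\lambda$ and integrating over $[0,1]$ proves the lemma. ∎

### A.3. Proof of Theorem 2

Write $q_*=Xw^\circ$, so that $w^\circ\in[0,H]^K$. Let $d\doteq d_{\mu_w}$. Let $G(\theta)$ be the map $w^*(\theta)$ with the distribution frozen at $d$:

$$G(\theta)_j=\frac{\sum_{(s,a):\,x(s,a)=e_j}d(s,a)\,(c+\gamma Pu_\theta)(s,a)}{\eta+\sum_{(s,a):\,x(s,a)=e_j}d(s,a)}.$$

The map $G$ is monotone and is a contraction in the maximum norm. Its fixed point is $w$. We have $G(\mathbf 0)\ge\mathbf 0$. We also have $G(w^\circ)\le w^\circ$, because $c+\gamma Pu_{w^\circ}=q_*\ge\mathbf 0$. Iterating $G$ from these two points gives $\mathbf 0\le w\le w^\circ$. In particular, $p_0^\top u_w\le J_*$.

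The fixed-point equation reads $X^\top D_w(c+\gamma Pu_w-Xw)=\eta w$. Summing its coordinates and using $X\mathbf 1=\mathbf 1$ gives

$$d^\top(c+\gamma Pu_w-Xw)=\eta\mathbf 1^\top w\le\eta KH.$$

Now apply (1) with $v=u_w$, and then (2):

$$\frac mH\big(J(\mu_w)-J_*\big)\le\frac mH\big(J(\mu_w)-p_0^\top u_w\big)\le\eta KH+m\tau\log|\mathcal A|.\qquad∎$$

### A.4. Proof of Theorem 3

The notation in this proof is local. Let $L$ be a large absolute integer constant, and set

$$\eta_0\doteq L^{-6},\qquad\epsilon\doteq L^2\eta,\qquad\kappa\doteq1/240,\qquad\xi\doteq2/L^2.$$

Every $o(\cdot)$ refers to $L\to\infty$ and is uniform in all other quantities.

**The MDP.** The horizon is $L+1$. A *corridor* of $L-1$ zero-cost states occupies layers $2,\dots,L$. It ends in a uniformly random one of $L^4$ leaves, each of cost 1.

With probability $1-\epsilon$, the episode starts at a root with two actions. The *risky* action costs 0 and enters the corridor. The *safe* action costs $1/2$ and enters a separate zero-cost path. With probability $\epsilon$, the episode starts at another state, which enters the corridor at cost 0. All states other than the root have one action. The size of this MDP depends only on $L$.

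Let $\pi$ be the probability of the risky action. The suboptimality is $(1-\epsilon)\pi/2$. The corridor is visited with probability $q\doteq\epsilon+(1-\epsilon)\pi$.

**The ODE.** Let $\ell(d)\doteq d/(d+\eta)$ and $u\doteq\ell(q/L^4)$. All coordinates of $\theta$ stay in $[0,1]$, and those on the safe path stay at 0. The leaves share one value $x_1$. Number the corridor values $x_2,\dots,x_L$ backward from the leaves. Let $z$ be the risky value minus the safe value at the root. Then

$$\dot x_1=u-x_1,\qquad\dot x_j=\ell(q)x_{j-1}-x_j,$$

$$\dot z=\ell\big((1-\epsilon)\pi\big)x_L-\tfrac12\ell\big((1-\epsilon)(1-\pi)\big)-z,\qquad\pi=\frac1{1+e^{z/\tau}}.$$

Extend $u$ by 0 to negative times. Let $f$ and $F$ be the density and distribution function of the $\mathrm{Gamma}(L,1)$ law, and let $y\doteq f*u$. Since $1-L^{-2}\le\ell(q)\le1$, we have $0\le y-x_L\le1/L$.

Put $\sigma\doteq\sqrt L$ and $W\doteq\sigma/10$. The density $f$ is unimodal. By the central and local limit theorems, uniformly in $x$,

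$$F(L+\sigma x)\to\Phi(x),\qquad\sigma f(L+\sigma x)\to\varphi(x),$$

where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Step 1: the root acts as a switch.** For $t\ge W/2$, we claim:

- (S1) If $y\le\frac12-\kappa$ on $[t-W/2,t]$, then $\pi(t)\ge\frac12$ and $u(t)\ge1-\xi$.
- (S2) If $y\ge\frac12+\kappa$ on $[t-W/2,t]$, then $u(t)\le\xi$.

For (S1), whenever $z\ge0$ we have $\pi\le\frac12$, and so $\dot z\le-\kappa+o(1)\le-\kappa/4$. Since $|z|\le1$ and $W/2\ge8/\kappa$, it follows that $z(t)\le0$. Then $q\ge\pi\ge\frac12$, and $1-u\le2L^4\eta\le\xi$.

For (S2), let $z^\circ$ be the value of $z$ at which $\pi=\epsilon$. The bound on $\tau$ gives $0<z^\circ\le\kappa/4$. Whenever $z\le z^\circ$ we have $\pi\ge L^2\eta$, and so $\dot z\ge\kappa-o(1)-z^\circ\ge\kappa/4$. Hence $z(t)\ge z^\circ$. Then $q\le2\epsilon$, and $u\le2\epsilon/(L^4\eta)=\xi$.

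**Step 2: the switching persists.** Let $(u_n,y_n)$ be $(u,y)$ for even $n$ and $(1-u,1-y)$ for odd $n$. In both cases $y_n=f*u_n$. By Step 1, $u_n(t)\ge1-\xi$ whenever $t\ge W/2$ and $y_n\le\frac12-\kappa$ on $[t-W/2,t]$.

We construct times $0=t_0<t_1<\cdots$ such that:

- (i) $u_n\le\xi$ on $[t_n-L/2,\,t_n)$;
- (ii) $y_n\le\frac12-\kappa$ on $[t_n+W/2,\,t_n+3L/4]$.

Both hold for $n=0$, because $u=0$ at negative times and $F(3L/4)=o(1)$. Suppose they hold for $n$, and measure time from $t_n$.

For $t\ge3L/4$, (i) gives

$$y_n(t)\le F(t)+\xi+1-F(5L/4)=F(t)+o(1).$$

Since $\Phi(-1)<0.16$, this and (ii) show that $y_n\le\frac12-\kappa$ on $[W/2,L-\sigma]$. Therefore $u_n\ge1-\xi$ on $[W,L-\sigma]$.

Let $r\doteq u_n-\mathbb I_{[0,\infty)}$, so that $y_n=F+f*r$ and $\dot y_n=f+f'*r$. Fix $t\in[L-\sigma,\,7L/4+\sigma]$. We split the convolutions $\int f(t-s)r(s)\,ds$ and $\int f'(t-s)r(s)\,ds$ into three ranges of $s$, using $|r|\le1$ throughout.

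- On $[-L/2,0)\cup[W,L-\sigma]$ we have $|r|\le\xi$. The contributions are $o(1)$ and $o(1/\sigma)$.
- Outside $[-L/2,L-\sigma]$, the lag $t-s$ lies outside $[3L/4+2\sigma,\,3L/2-\sigma]$. There $f$ has mass $o(1)$ and, by unimodality, total variation $o(1/\sigma)$.
- On $[0,W]$, the lags form an interval of length $W$. On it, $f$ has mass at most $\varphi(0)/10+o(1)$. Its total variation is at most twice its oscillation, hence at most $(2\max|\varphi'|/10+o(1))/\sigma$.

Since $\varphi(0)<0.4$ and $\max|\varphi'|=\varphi(1)\in(0.24,0.25)$, we obtain

$$|y_n(t)-F(t)|\le0.04+o(1),\qquad\sigma|\dot y_n(t)-f(t)|\le0.05+o(1).$$

It follows that $\dot y_n\ge1/(6\sigma)$ on $[L-\sigma,L+\sigma]$, and that $y_n\ge3/4$ on $[L+\sigma,\,7L/4+\sigma]$.

Let $t'\in[L-\sigma,L+\sigma]$ be the time at which $y_n=\frac12-\kappa$. Then $y_n\le\frac12-\kappa$ on $[W/2,t']$, so $u_n\ge1-\xi$ on $[W,t']$. Also, because $12\kappa\sigma=W/2$, we have $y_n\ge\frac12+\kappa$ on $[t'+W/2,\,t'+3L/4]$. These two facts give (i) and (ii) for $n+1$, with $t_{n+1}\doteq t_n+t'$.

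**Step 3: the loss.** We have $|t_{n+1}-t_n-L|\le\sigma$. For even $n$, (S1) gives $\pi\ge\frac12$ on $[t_n+W,t_{n+1}]$. So the suboptimality is at least $(1-\epsilon)/4$ for a long-run fraction of time of at least $\frac12-o(1)$. The product exceeds $1/9$ for large $L$. ∎

### A.5. Proof of Theorem 4

Let $\mathcal F_k$ contain everything before episode $k$, including $c_k$. Put $d_k\doteq d_{\pi_k}$ and $y_k\doteq c_k+\gamma Pv_k$.

By induction, all entries of $w_k$ and $\theta_k$, and all targets $C+\gamma v_k(S')$, lie in $[0,H]$. In the discounted setting this uses $1+\gamma H=H$. In the finite-horizon setting, the induction hypothesis is that entries in layer $h$ lie in $[0,H-h+1]$.

Fix a policy $\pi$. Apply (1) with $v=v_k$ to both $\pi_k$ and $\pi$, and subtract:

$$\frac mH\big(J_k(\pi_k)-J_k(\pi)\big)=d_k^\top(y_k-w_k)+d_\pi^\top(w_k-y_k)+\sum_sd_\pi(s)\big\langle\pi_k(\cdot|s)-\pi(\cdot|s),\,w_k(s,\cdot)\big\rangle.\tag{8}$$

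We bound the sum of each term over $k\le T$.

**First term.** Let $\Delta_k$ be the sum of the TD errors in batch $k$. Then $|\Delta_k|\le mH$ and $\mathbb E[\Delta_k|\mathcal F_k]=d_k^\top(y_k-w_k)$. Summing the update of $w$ over coordinates and episodes gives

$$\sum_{k=1}^T\Delta_k=\frac{\mathbf 1^\top w_{T+1}}\alpha+\eta\sum_{k=1}^T\mathbf 1^\top w_k\le KH\Big(\frac1\alpha+\eta T\Big).$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/(K+1)$,

$$\sum_{k=1}^Td_k^\top(y_k-w_k)\le KH\Big(\frac1\alpha+\eta T\Big)+mH\sqrt{2T\iota}.\tag{9}$$

**Second term.** A pair occurs at most once per batch. Hence each $w_k(s,a)$ follows (4), with visitation probability $d_k(s,a)$ and mean target $y_k(s,a)$.

We have $\|\theta_{k+1}-\theta_k\|_\infty\le\beta H$. Lemma 1 with $\lambda=\eta/3$, together with Assumption 5.1, shows that $\log(d_k(s,a)+\eta/3)$ changes by at most $\alpha\eta/3$ per episode. This implies Assumption 3.2.

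Apply Theorem 1 to each of the $K$ pairs, with confidence parameter $\delta/(K+1)$. With probability at least $1-K\delta/(K+1)$, simultaneously for all $\pi$,

$$\sum_{k=1}^Td_\pi^\top(w_k-y_k)\le\frac{3mH\iota}\eta.\tag{10}$$

**Third term.** Fix a state and drop it from the notation. Define

$$G_k\doteq\langle\pi,\theta_k\rangle+\tau\log\sum_ae^{-\theta_k(a)/\tau}.$$

Then $G_k\ge0$ and $G_1\le\tau\log|\mathcal A|$. The entries of $w_k-\theta_k$ lie in $[-H,H]$, so Hoeffding's lemma gives

$$\begin{aligned}G_{k+1}-G_k&=\beta\langle\pi,w_k-\theta_k\rangle+\tau\log\sum_a\pi_k(a)e^{-\beta(w_k(a)-\theta_k(a))/\tau}\\&\le\beta\langle\pi-\pi_k,\,w_k-\theta_k\rangle+\frac{\beta^2H^2}{2\tau}.\end{aligned}$$

By (2), $\langle\pi_k-\pi,\theta_k\rangle\le\tau\log|\mathcal A|$. Summing over $k$ yields

$$\sum_{k=1}^T\langle\pi_k-\pi,w_k\rangle\le\tau\Big(T+\frac1\beta\Big)\log|\mathcal A|+\frac{\beta H^2T}{2\tau}.\tag{11}$$

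**Combining the terms.** Insert (9), (10) and (11) into (8), use $\sum_sd_\pi(s)=m$, and multiply by $H/m$. The last term of (11) contributes

$$\frac{\beta H^3T}{2\tau}\le\eta H^{3/2}T\le\frac{\eta KH^2T}m,$$

by Assumption 5.1 and $K\ge m$. The events used do not depend on $\pi$, so the first bound of the theorem follows.

The parameters (5) satisfy both assumptions. Let $B\doteq H^{9/4}\sqrt{KT/m}$. If $T\le H^{5/2}K/m$, then $\mathrm{Reg}_T\le HT\le B$. Otherwise $\eta=H^{1/4}\sqrt{m/(KT)}$, and

$$\frac{\eta KH^2T}m=B,\qquad H\tau\Big(T+\frac1\beta\Big)=12B\log\frac6\eta.$$

In this case each of $KH^2/m$, $H^2/\eta$ and $H^2\sqrt T$ is also at most $B$. So $\mathrm{Reg}_T=\tilde O(B)$. Taking $m=H$ and $m=1$ gives the two rates. ∎

## B. Details of the Counterexamples

In (a) and (b) we have $H=m=1$ and $K=2$. So (5) gives $\eta=(2T)^{-1/2}$ and $\tau=\Theta(T^{-1/2}\log T)$.

**(a)** Arm 2 always costs $1/2$. Arm 1 costs 1 for $k\le T/4$ and 0 afterward.

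For $k\le\tau T$, the entries of $\theta_k$ lie in $[0,\tau]$, so $\pi_k(1)\ge1/(1+e)$. With probability $1-o(1)$, arm 1 is played twice in this period. From then on, $w_k(1)\ge3/4$ until arm 1 is first played after time $T/4$. At all times $w_k(2)\le1/2$.

Until that play, the gap $z_k\doteq\theta_k(1)-\theta_k(2)$ therefore satisfies $z_{k+1}\ge(1-\beta)z_k+\beta/4$. For $k>T/4$, this gives

$$z_k\ge\frac{1-e^{-1/4}}4-o(1)\ge\frac1{20}.$$

Hence that play occurs with probability at most $Te^{-1/(20\tau)}=o(1)$. With probability $1-o(1)$, the algorithm's total expected cost is at least $(1/2-o(1))T$, while arm 1 costs at most $T/4$.

**(b)** Arm 1 has a Bernoulli cost with mean $1/8$. Arm 2 always costs $1/4$, so $w_k(2)\le1/4$.

After arm 1 returns the cost 1, we have $w(1)\ge1/2$. Unless arm 1 is played again, $w(1)\ge3/8$ for the next $n\doteq\lfloor1/(2\eta)\rfloor$ episodes. During this time arm 1 has probability at most $e^{-1/(8\tau)}$ per episode.

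So with probability $1-o(1)$, the cost 1 is observed at most $T/n+1$ times. Its expected number of occurrences is therefore $o(T)$. The expected number of plays of arm 1 is eight times as large, hence also $o(T)$. Each play of arm 2 loses $1/8$ in expectation.

**(c)** Take a chain of $H$ states with two actions each. One action continues along the chain, and the other leaves it for a zero-cost path. The only nonzero cost is $-1$, for the correct action in the last state of the chain.

Until this cost is seen, $w=\theta=\mathbf 0$ and the policy is uniform. It is therefore seen within $T\le2^{H-1}$ episodes with probability at most $1/2$. If it is not seen, each episode has regret $1-2^{-H}\ge1/2$.

**(d)** Let $x_1=(1,0)^\top$ with cost $1/2$, and $x_2=(2,1)^\top$ with cost 0. Let $w(\pi)$ be the ridge solution when arm 2 has probability $\pi$. Then $w(0)=x_1/(2(1+\eta))$, so $(x_2-x_1)^\top w(0)\ge1/4$.

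With $C_\pi\doteq(1-\pi)x_1x_1^\top+\pi x_2x_2^\top$, we have

$$(C_\pi+\eta I)\big(w(\pi)-w(0)\big)=-\pi\Big(x_1\big(\tfrac12-x_1^\top w(0)\big)+x_2x_2^\top w(0)\Big).$$

The right side has norm at most $\pi(1/4+\sqrt5)\le2.5\pi$. Hence $\|w(\pi)-w(0)\|\le2.5\pi/\eta$, and $(x_2-x_1)^\top w(\pi)\ge1/8$ for $\pi\le\eta/30$.

The continuous map $\pi\mapsto\mu_{w(\pi)}(2)$ therefore sends $[0,\eta/30]$ into itself, and so has a fixed point there. The corresponding $w(\pi)$ is a regularized TD fixed point. Its suboptimality is $(1-\pi)/2\ge0.48$. ∎
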